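# Learning with Distribution Shift from Bounded Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans, Patel, Stavropoulos and Vasilyan showed that distribution-free PQ learning of halfspaces becomes efficient if the learner may query labels anywhere in $\mathbb R^n$ before seeing the test data. We ask how far from the data these queries must reach.

Suppose that the training and test distributions lie in the Euclidean unit ball, and that test points have distance at least $2^{-b}$ from the target hyperplane. Using queries of norm at most $R\ge1$, we achieve error and rejection rate $\epsilon$ in time
$$\mathrm{poly}(b,1/\epsilon)\cdot n^{O(1+L)},\qquad L=\frac{\log(1/\epsilon)}{\log(R\log n)}.$$
In particular, queries inside the unit ball give polynomial time for $\epsilon\ge1/\mathrm{polylog}(n)$. For $R\le n^{0.01}$ and $4\le L\le n^{0.01}$, the exponent is optimal up to a constant among learners that access the test distribution by statistical queries. Queries of any fixed radius $R<1$ give no advantage over examples.

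With queries in the unit ball, we also learn every classifier that depends on polylogarithmically many linear forms in quasi-polynomial time, provided that $\epsilon$ and the test margin are inverse polynomial. In contrast, if one-way functions exist, Boolean queries do not help polynomial-time PQ learning of Boolean halfspaces.

## 1 Introduction

In learning with distribution shift, a learner trains on labeled examples from one distribution and is evaluated on another, from which it sees only unlabeled examples. If the two distributions are unrelated, the learner must be allowed to abstain. In *PQ learning* [GKKM20], it abstains on individual points. It must rarely abstain on the training distribution and rarely predict incorrectly on the test distribution. In *TDS learning* [KSV24a], it may instead reject the whole test set.

Klivans, Patel, Stavropoulos and Vasilyan [KPSV26] proved that the two models are equivalent in the distribution-free setting. Both therefore inherit strong hardness results [KK21]. For example, learning halfspaces to error $\epsilon$ is as hard as PAC learning intersections of $(1/\epsilon)^{\Omega(1)}$ halfspaces. Under the local pseudorandom generator assumption of [DV21], this rules out polynomial time already at $\epsilon=1/\log n$.

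The same paper found a way around this barrier. Halfspaces are PQ learnable in polynomial time if the learner can make membership queries before the test data arrives. However, the queries may lie arbitrarily far from the data, where a labeler may have no meaningful answer.

This feature is inherent to their guarantee. Their learner is *reliable and probably useful* (RPU) [RS88], meaning that every prediction it makes is correct, and they point out that RPU learning with bounded queries has exponential lower bounds. To see why, let the training distribution be uniform on the sphere, with all labels positive. If a unit vector has inner product below $1/2$ with every example and query, some consistent halfspace labels it negative. So $2^{\Omega(n)}$ labels in the unit ball are needed before half of the sphere can be classified with certainty.

This leaves open whether queries that stay in the domain of the data can help with distribution shift.

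### 1.1 Our Main Result

We show that they can, and we quantify the value of querying farther out. Let both distributions lie in the Euclidean unit ball. Our only other assumption is that test points have distance at least $2^{-b}$ from the target hyperplane. Running times are polynomial in $b$, so this distance may be exponentially small. Write $L=\log(1/\epsilon)/\log(R\log n)$.

| Query radius | Complexity of PQ learning halfspaces | Reference |
|---|---|---|
| fixed $R<1$ | as hard as with no queries | Proposition 5.1 |
| $R\ge1$ | time $\mathrm{poly}(b,1/\epsilon)\cdot n^{O(1+L)}$ | Theorem 4.1 |
| $1\le R\le n^{0.01}$ and $4\le L\le n^{0.01}$ | $n^{\Omega(L)}$ with statistical query access to the test data | Theorem 5.2 |
| $R=\infty$ | time $\mathrm{poly}(n,1/\epsilon)$, with no precision assumption | [KPSV26] |

The main case is $R=1$. For $b=\mathrm{poly}(n)$, our learner runs in polynomial time when $\epsilon\ge1/\mathrm{polylog}(n)$, and in quasi-polynomial time when $\epsilon\ge1/\mathrm{poly}(n)$.

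For comparison, the query-free learner of [GSSV24] takes time $n^{O(\log(1/\epsilon))}$ and requires a Gaussian training distribution. Queries inside the ball give a smaller exponent for every training distribution on the ball.

### 1.2 Other Classes and Other Domains

Our method also applies to any classifier that depends only on the projection of its input onto an unknown $k$-dimensional subspace. Examples include arbitrary functions of $k$ halfspaces and networks of any depth whose first layer has width $k$. If test points have margin $\gamma$, queries in the unit ball give a PQ learner with running time $n^{O(k^2\log(n/\gamma\epsilon))}$ (Theorem 4.3). The training distribution on the ball is again arbitrary.

The shape of the domain matters. For fixed $1<p<\infty$, with data and queries in the $\ell_p$ ball and the same precision assumption, we learn halfspaces in time $\mathrm{poly}(b)\,n^{O_p(\log(1/\epsilon))}$ (Theorem 4.1). On the Boolean cube, assuming one-way functions, queries give no advantage to polynomial-time learners (Theorem 5.3).

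All of our upper bounds also give TDS learners, by rejecting when the selector abstains too often on test data.

### 1.3 Technical Overview

**The difficult case.** If two interior queries receive different labels, binary search recovers the hyperplane to high precision. So suppose that all answers are positive, and write the target as the sign of $\varphi(x)=1-v\cdot x$. The negative region is then a cap that the queries missed, and we must abstain on it without locating it.

A filtering argument does this whenever the cap has a *certificate*. This is a function in a known linear space of moderate dimension that is small on the training sample and large on the cap. For Gaussian data, a power of $v\cdot x$ works. For arbitrary data, the values of $\varphi$ may range over many scales, and a low-degree polynomial in $\varphi$ is no longer enough.

**Two queries per pair.** For training points $x$ and $y$, we query the unit vectors in the directions $x+y$ and $2y-x$. Let $\Delta(x,y)=1-\|x+y\|/2$. If both answers are positive, then
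$$2\Delta(x,y)-\varphi(y)\ \le\ \varphi(x)\ \le\ 2\varphi(y)+8\Delta(x,y).$$
Choose $y$ so that $\varphi(y)$ is below most training values. Then $\varphi(x)$ is usually within a constant factor of $\varphi(y)+\Delta(x,y)$, and this function can be guessed from a short list.

After dividing by it, the training data has a constant margin, although the original data may have had none. A Chebyshev polynomial of degree $O(\log(1/\epsilon))$ in the ratio is a certificate.

**The optimal exponent.** On the Euclidean ball, we can implement the division by a projective map of the ball onto itself. In the new coordinates, we query normalized sums of about $\sqrt{\log n}$ training points. If these are also positive, a perceptron argument shows that one of the sums predicts the target's linear form to accuracy $(\log n)^{-1/4}$. Taking powers of the prediction error saves a factor $\log\log n$ in the degree.

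**Beyond halfspaces.** The Chebyshev argument works simultaneously for all halfspaces that are separated from the convex hull of the queries. Hence, in any low-dimensional projection, almost all selected test points lie near that hull. It then suffices to learn the target on the hull.

### 1.4 Related Work

**Filtering under distribution shift.** The closest algorithm is that of Goel, Shetty, Stavropoulos and Vasilyan [GSSV24]. Under Gaussian training data, it either recovers the halfspace or removes outliers using polynomial moments, building on [DKS18]. We use the same two cases, and Lemma 3.2 is a variant of their filter. Polynomial filtering was developed further in [KSTV25, CGKSV26]. These works derive their certificates from assumptions on the training distribution, whereas ours come from queries. The use of Chebyshev polynomials to exploit a margin follows [KS08].

**Membership queries.** Locating a hyperplane by binary search is classical [Bau91, KP98]. Unrestricted queries were combined with Forster transforms in [HKLM20] and [KPSV26]. Section 4.2 finds a relevant subspace from smoothed gradients, as [DKKTZ24] do under Gaussian marginals. Hanneke, Mehrotra, Velegkas and Zampetakis [HMVZ26] show a contrast between $\mathbb R^n$ and the Boolean cube for learning halfspaces in Valiant's original model.

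**Lower bounds.** Our statistical query bound uses the hidden-direction method of [DKS17], which [KSV24b] applied to TDS learning without membership queries. Our result for the Boolean cube adapts the signature argument of Angluin and Kharitonov [AK95].

## 2 Preliminaries

**Notation.** We assume $n\ge4$ and $0<\epsilon\le1/2$, and $\log$ is in base two. We write $|x|$ for the Euclidean norm and $P_V$ for orthogonal projection onto $V$.

The domain $K$ is the unit ball of a norm satisfying $\|x\|_\infty\le\|x\|\le\|x\|_1$. The dual norm is $\|\cdot\|_*$. Both $\mathcal D^{\rm train}$ and $\mathcal D^{\rm test}$ are supported on $K$. As in [KPSV26], we use real arithmetic. We also assume that the norm can be evaluated efficiently.

An affine function $\psi(x)=\theta-w\cdot x$ is *normalized* if $\|w\|_*=1$. A halfspace is $f=\mathrm{sign}(\psi)$ for a normalized $\psi$. An instance has *precision $b$* if $|\psi(x)|\ge2^{-b}$ almost surely under $\mathcal D^{\rm test}$. The learner is given $b\ge1$.

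**Definition 2.1 (PQ learning with queries of radius $R$).** The learner first receives examples from $\mathcal D^{\rm train}$ labeled by $f$, and may query $f$ at points of $RK$. It then receives unlabeled examples from $\mathcal D^{\rm test}$ and makes no more queries. With probability at least $0.9$, it must output $h:K\to\{\pm1\}$ and $g:K\to\{0,1\}$ such that

- (a) *(accuracy)* $\Pr_{x\sim\mathcal D^{\rm test}}[g(x)=1\text{ and }h(x)\ne f(x)]\le\epsilon$;
- (b) *(rejection rate)* $\Pr_{x\sim\mathcal D^{\rm train}}[g(x)=0]\le\epsilon$.

**Definition 2.2 (Roundness).** Let $\Delta(x,y)=1-\|x+y\|/2$ and $\kappa\ge8$. A subset of $K$ is *$\kappa$-round* if all of its points $x,y$ satisfy
$$\|2y-x\|-1\le\kappa\,\Delta(x,y).$$

**Lemma 2.3.** For $1<p<\infty$, the $\ell_p$ unit ball is $\kappa_p$-round, where $\kappa_p$ does not depend on $n$ and $\kappa_2=8$.

*Proof.* For distinct reals $x,y$, consider the ratio
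$$\frac{|2y-x|^p+|x|^p-2|y|^p}{|x|^p+|y|^p-2|(x+y)/2|^p}.$$
It is invariant under scaling, and its denominator is positive by strict convexity. On the unit circle it is continuous off the diagonal, and by Taylor expansion it tends to $4$ at the diagonal. It is therefore at most $\kappa/2$ for some $\kappa\ge8$. For $p=2$ it equals $4$.

Clear the denominator and sum over coordinates. For vectors $x,y$ in the ball, this gives
$$\|2y-x\|^p+\kappa\left\|\tfrac{x+y}2\right\|^p\le\left(\tfrac\kappa2-1\right)\|x\|^p+\left(\tfrac\kappa2+2\right)\|y\|^p\le\kappa+1.$$
Applying $t^p\ge1+p(t-1)$ to both terms on the left proves the claim. ∎

## 3 A Small Set of Queries for Every Training Distribution

The next theorem underlies our learners for $R=1$. It involves no labels.

**Theorem 3.1.** Let $\tau\in(0,1)$. In each case below, an algorithm computes a finite set $Z\subset K$ from unlabeled training examples, and then a selector $g$ from unlabeled test examples. Say that $g$ *handles* $\psi$ if
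$$\psi\ge0\text{ on }Z\quad\Longrightarrow\quad\Pr_{x\sim\mathcal D^{\rm test}}[g(x)=1\text{ and }\psi(x)\le-\tau]\le\epsilon .$$

1. Suppose the training support is $\kappa$-round. With probability $0.95$, the selector has rejection rate at most $\epsilon$ and handles all normalized $\psi$ simultaneously. The running time is $\mathrm{poly}(\log\frac2\tau)\,n^{O(\sqrt\kappa\log(1/\epsilon))}$.
2. Suppose $K$ is the Euclidean ball, and fix a normalized $\psi$ unknown to the algorithm. With probability $0.95$, the selector has rejection rate at most $\epsilon$ and handles $\psi$. The running time is $\mathrm{poly}(\log\frac2\tau)\,n^{O(1+\log(1/\epsilon)/\log\log n)}$.

Both algorithms have the following form.

> **Algorithm 1.**
> 1. Draw a training sample $Y$ and use it to define a feature map $\Phi:K\to\mathbb R^N$.
> 2. Draw an independent training sample $S$. Output a set $Z$ built from $Y$ and $S$.
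> 3. Draw a test sample $T$. Output the selector given by Lemma 3.2.

### 3.1 From Certificates to Selectors

A *certificate* for a set $B$ is a linear combination $q$ of the coordinates of $\Phi$ such that
$$|q|\ge1\text{ on }B\cap K\qquad\text{and}\qquad\mathbb E_{x\sim S}[q(x)^2]\le\epsilon^2/100 .$$

**Lemma 3.2.** Fix $\Phi:K\to\mathbb R^N$. Let $S$ and $T$ have size $m\ge C(N^2+n)/\epsilon^2$, for a large constant $C$. In time $\mathrm{poly}(m)$, plus the time to evaluate $\Phi$, we can compute a selector $g$ such that with probability $0.99$:

- the rejection rate of $g$ is at most $\epsilon$;
- every halfspace $B$ with a certificate satisfies $\Pr_{x\sim\mathcal D^{\rm test}}[g(x)=1,\ x\in B]\le\epsilon$.

*Proof.* Let $V$ be the span of $\Phi(S)$. Choose coordinates on $V$ in which $\mathbb E_S[\Phi\Phi^\top]=I$. Call $x$ *regular* if $\Phi(x)\in V$ and $|\Phi(x)|^2\le4N/\epsilon$. By Markov's inequality, at most an $\epsilon/4$ fraction of $S$ is not regular.

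On the set of matrices $A\succeq0$ with $\mathrm{tr}A\le1$, define
$$J(A)=\mathbb E_{x\sim T}\Big[\mathbf 1\{x\text{ regular}\}\min\{2,\Phi(x)^\top A\Phi(x)\}\Big]-\frac{12}\epsilon\,\mathrm{tr}A .$$
This function is concave and $O(N/\epsilon)$-Lipschitz. Projected supergradient ascent therefore finds an $\epsilon/4$-approximate maximizer $A$ in polynomial time. Set $g(x)=1$ if and only if $x$ is regular and $\Phi(x)^\top A\Phi(x)\le1$.

Since $J(A)\ge J(0)-\epsilon/4=-\epsilon/4$, we have $\mathbb E_S[\Phi^\top A\Phi]=\mathrm{tr}A\le\epsilon/4$. So $g$ rejects at most an $\epsilon/2$ fraction of $S$.

Let $q$ be a certificate for $B$. At regular points, $q=a\cdot\Phi$ for a vector $a$ with $|a|^2=\mathbb E_S[q^2]\le\epsilon^2/100$. The matrix $A+aa^\top$ is feasible. Replacing $A$ by it increases the minimum in $J$ by at least one at every selected point of $B$. Hence
$$\epsilon/4\ \ge\ J(A+aa^\top)-J(A)\ \ge\ \Pr_{x\sim T}[g(x)=1,\ x\in B]-0.12\,\epsilon .$$
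The empirical probability is thus at most $\epsilon/2$.

Finally, $g$ is a conjunction of three quadratic inequalities in $\Phi$. The sets $\{g=0\}$ and $\{g=1\}\cap B$ therefore belong to classes of VC dimension $O(N^2+n)$. By Fact A.1, all of their empirical probabilities are accurate to within $\epsilon/2$. ∎

### 3.2 Getting a Margin from Two Queries per Pair

For $z\ne0$, write $\hat z=z/\|z\|$. In both parts of Theorem 3.1, $Z$ contains
$$Z_0=\{0\}\cup S\cup Y\cup(-Y)\cup\big\{\widehat{x+y},\ \widehat{2y-x}\ :\ x\in S,\ y\in Y\big\},$$
where undefined directions are omitted.

Suppose that $\psi=\theta-w\cdot x$ is nonnegative on $Z$. Then $\theta\ge0$. If $\theta\ge1$, no point of $K$ has $\psi\le-\tau$ and there is nothing to prove. Otherwise, define
$$\varphi(x)=\frac{\psi(x)+\tau}{\theta+\tau}=1-v\cdot x .$$
We have $\varphi\ge\tau/2$ on $Z$, and we need a certificate for $B=\{\psi\le-\tau\}=\{\varphi\le0\}$.

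Let $y$ minimize $\varphi$ over $Y$. Since $\varphi(y)+\varphi(-y)=2$, we have $\tau/2\le\varphi(y)<2$. So there is a unique $s$ in
$$\Sigma=\{2^{-j}:1\le j\le\lceil\log(8/\tau)\rceil\}$$
with $2s<\varphi(y)\le4s$. We keep this notation for the rest of the section.

**Lemma 3.3.** Suppose the training support is $\kappa$-round. Every $x\in S$ satisfies
$$0<\varphi(x)\le8s+\kappa\Delta(x,y).$$
If also $\varphi(x)\ge\varphi(y)$, then $\varphi(x)\ge\max\{2s,\Delta(x,y)\}$.

*Proof.* If $\hat z\in Z$ or $z=0$, then $v\cdot z\le\|z\|$. Taking $z=2y-x$ gives
$$2\varphi(y)-\varphi(x)=1-v\cdot(2y-x)\ge1-\|2y-x\|\ge-\kappa\Delta(x,y),$$
which proves the upper bound. Taking $z=x+y$ gives
$$\varphi(x)+\varphi(y)=2-v\cdot(x+y)\ge2\Delta(x,y).$$
When $\varphi(x)\ge\varphi(y)>2s$, the lower bound follows. ∎

*Proof of Theorem 3.1(1).* Let $\ell=\lceil C\sqrt\kappa\log(1/\epsilon)\rceil$ and $|Y|=\lceil Cn/\epsilon^4\rceil$. For every $y'\in Y$ and $s'\in\Sigma$, include in $\Phi$ all monomials of degree at most $\ell$ in the coordinates of
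$$\frac{(1,x)}{s'+\Delta(x,y')}.$$
Then $N\le|Y||\Sigma|(n+2)^\ell$. Take $|S|=|T|=\lceil C(N^2+n)/\epsilon^4\rceil$ and $Z=Z_0$. The running time is as claimed.

By Fact A.1, with probability $0.99$ both $Y$ and $S$ estimate the training mass of every halfspace to within $\epsilon^2/400$. Assume this event, which does not depend on $\psi$. The halfspace $\{\varphi<\varphi(y)\}$ misses $Y$, so it contains at most an $\epsilon^2/200$ fraction of $S$.

Let $\rho(x)=\varphi(x)/(s+\Delta(x,y))$. By Lemma 3.3, $\rho\in[0,\kappa]$ on all of $S$, and $\rho\ge1/2$ on $S$ outside that halfspace. On $B\cap K$ we have $\rho\le0$.

Let $p$ be the degree-$\ell$ polynomial of Fact A.2. For large $C$, it satisfies $|p|\le\epsilon/20$ on $[1/2,\kappa]$. The function $q=p\circ\rho$ lies in the span of the features and is at least one on $B\cap K$. Moreover,
$$\mathbb E_S[q^2]\le\epsilon^2/400+\epsilon^2/200\le\epsilon^2/100 .$$
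So $q$ is a certificate, and Lemma 3.2 applies. ∎

### 3.3 Reducing the Degree on the Euclidean Ball

We use the projective automorphisms of the ball. For $|c|<1$, let $P$ be the projection onto the span of $c$, and set
$$D_c(x)=1-c\cdot x,\qquad M_c(x)=Px-c+\sqrt{1-|c|^2}\,(x-Px),\qquad \pi_c(x)=\frac{M_c(x)}{D_c(x)} .$$
Direct expansion gives
$$D_c(x)^2-|M_c(x)|^2=(1-|c|^2)(1-|x|^2),$$
and $\pi_{-c}\circ\pi_c$ is the identity. So $\pi_c$ is a bijection of $K$, and $\pi_c(c)=0$. The function $D_c$ and the coordinates of $M_c$ form a basis for the affine functions.

*Proof of Theorem 3.1(2).* Set
$$\delta=\min\{0.01,(\log n)^{-1/4}\},\qquad j_0=\lceil25/\delta^2\rceil+1 .$$
Let $\ell$ be the least positive integer with $(10\delta)^{2\ell}\le\epsilon/20$, and put
$$\alpha=\frac{\epsilon^2}{20000\,(1+260^{2\ell})^2},\qquad |Y|=r=\Big\lceil\frac{Cj_0}\alpha\log\frac{j_0}\alpha\Big\rceil .$$

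For each center $c=(1-s')y'$ with $y'\in Y$ and $s'\in\Sigma$, define
$$U_c=\Big\{\delta\sum_{j=1}^{j_0}\sigma_j\pi_c(y_j)\ :\ \sigma_j\in\{-1,0,1\},\ y_j\in Y\Big\}.$$
The set $Z$ consists of $Z_0$ and the points $\pi_c^{-1}(\hat u)$, for all centers $c$ and all nonzero $u\in U_c$. For each center, $\Phi$ contains:

- all monomials of degree at most $2\ell$ in $\pi_c(x)$;
- the indicators $\mathbf 1\{u\cdot\pi_c(x)\ge t\}$, for $u\in U_c$ and $t\in[-1,5]$ a multiple of $1/20$.

The samples $S$ and $T$ have the size required by Lemma 3.2.

We have $\ell=O(1+\log(1/\epsilon)/\log\log n)$, $j_0=O(\sqrt{\log n})$ and $r=\mathrm{poly}(j_0/\epsilon)$. The running time is polynomial in $|\Sigma|$, $n^{\ell}$ and
$$(3r)^{j_0}=2^{O(\sqrt{\log n}\,(\log\log n+\log(1/\epsilon)))}.$$
This gives the claimed bound. It remains to construct a certificate, for which we use the center $c=(1-s)y$.

**Step 1: a constant margin.** For $x\in S$, let $d=1-x\cdot y$. We have $d/2\le1-|(x+y)/2|^2\le d$, and hence $d/4\le\Delta(x,y)\le d$. Also, $D_c(x)=s+(1-s)d$ lies between $(s+d)/2$ and $s+d$.

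Let $\rho=\varphi/D_c$. Lemma 3.3 with $\kappa=8$ shows that every $x\in S$ satisfies
$$0<\rho(x)\le16,\qquad\text{and}\qquad\rho(x)\ge1/5\ \text{ if }\varphi(x)\ge\varphi(y).\tag{1}$$
Expanding $\varphi$ in the basis above gives $\rho(x)=a-v'\cdot\pi_c(x)$ for some $a$ and $v'$. Evaluating at $c$,
$$0<a=\frac{(1-s)\varphi(y)+s}{1-|c|^2}\le\frac{5s}s=5 .$$

**Step 2: approximating $v'$ on the data.** For nonzero $u\in U_c$, the function $\rho$ is positive at $\pi_c^{-1}(\hat u)\in Z$. Hence $v'\cdot u\le5|u|$, and
$$\Psi(u):=2v'\cdot u-|u|^2\le10|u|-|u|^2\le25\qquad\text{for all }u\in U_c.\tag{2}$$

Start from $u=0$. While some $y'\in Y$ and sign $\sigma$ satisfy $\sigma(v'-u)\cdot\pi_c(y')>\delta$, add $\delta\sigma\pi_c(y')$ to $u$. Each update increases $\Psi$ by at least $2\delta^2-\delta^2=\delta^2$. By (2), the process stops after fewer than $j_0$ updates. The final $u$ lies in $U_c$, and $\Psi(u)\ge0$ implies $|u|\le10$.

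By construction, the set
$$E=\{x\in K:\ \varphi(x)<\varphi(y)\ \text{ or }\ |(v'-u)\cdot\pi_c(x)|>\delta\}$$
misses $Y$. Since $\psi$ is fixed, $E$ is determined by $y$ and by the signs and points used in the updates. There are at most $r(3r)^{j_0}$ choices of indices and signs. For each choice, at least $r-j_0-1$ points of $Y$ are independent of the resulting set. So the probability that $E$ has training mass above $\alpha$ is at most
$$r(3r)^{j_0}(1-\alpha)^{r-j_0-1}\le0.01 .$$
By Markov's inequality, except with a further probability $0.01$, at most a $100\alpha$ fraction of $S$ lies in $E$.

**Step 3: the certificate.** Choose a multiple $t$ of $1/20$ in $(a-\frac3{20},\,a-\frac1{10}]$, and define
$$q(x)=\mathbf 1\{u\cdot\pi_c(x)\ge t\}+\big(10\,(v'-u)\cdot\pi_c(x)\big)^{2\ell}.$$
This function lies in the span of the features. We bound it in three regions.

- If $x\in B\cap K$, then $v'\cdot\pi_c(x)\ge a$. Either the indicator is one or $(v'-u)\cdot\pi_c(x)>1/10$. In both cases $q(x)\ge1$.
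- If $x\in S\setminus E$, then (1) gives $u\cdot\pi_c(x)\le a-\frac15+\delta<t$. So $q(x)\le(10\delta)^{2\ell}\le\epsilon/20$.
- If $x\in S\cap E$, then $|v'\cdot\pi_c(x)|=|a-\rho(x)|\le16$ and $|u|\le10$. So $q(x)\le1+260^{2\ell}$.

Therefore $\mathbb E_S[q^2]\le\epsilon^2/400+100\alpha(1+260^{2\ell})^2\le\epsilon^2/100$, and Lemma 3.2 completes the proof. ∎

## 4 PQ Learning with Bounded Queries

### 4.1 Halfspaces

**Theorem 4.1.** Halfspace instances of precision $b$ are PQ learnable as follows.

1. On the Euclidean ball, for every training distribution and every $R\ge1$, with queries of radius $R$ in time $\mathrm{poly}(b,1/\epsilon)\,n^{O(1+L)}$, where $L=\log(1/\epsilon)/\log(R\log n)$.
2. For every training distribution with $\kappa$-round support, with queries of radius $1$ in time $\mathrm{poly}(b)\,n^{O(\sqrt\kappa\log(1/\epsilon))}$. This covers all training distributions on the $\ell_p$ ball, $1<p<\infty$, with $\kappa=\kappa_p$.

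Let $\tau=2^{-b-1}$. We first deal with the case in which both labels are observed.

**Lemma 4.2.** Suppose we are given two points of $(R-\tau)K$ with different labels. Using queries of radius $R$ and time $\mathrm{poly}(n,b,\log R)$, we can find $h$ that agrees with $f$ at every $x\in K$ with $|\psi(x)|\ge2^{-b}$.

*Proof.* Let $\xi=\tau/(20n^3R)$. Bisection on the segment between the two points finds $c\in(R-\tau)K$ with $|\psi(c)|\le\xi\tau$. For $u\in K$, the point $c+\tau u$ lies in $RK$. Its label reveals the sign of $w\cdot u$ whenever $|w\cdot u|>\xi$.

Our normalization of the norm gives $1/n\le\|w\|_\infty\le1$. Use $u=e_i$ to estimate the sign $\sigma_i$ of each $w_i$. Then scan for the maximum of the numbers $\sigma_iw_i$, comparing two of them with $u=(\sigma_ie_i-\sigma_je_j)/2$. This yields an index $j$ with
$$\sigma_jw_j\ge1/n-2n\xi\ge1/(2n).$$

For each $i$, bisect over $t\in[-2n,2n]$ using $u=(e_i-t\sigma_je_j)/(2n+1)$. The comparison of $t$ with $w_i/|w_j|$ is correct whenever they differ by more than $6n^2\xi$. We obtain $\tilde w$ with $\|\tilde w-w/|w_j|\|_\infty\le7n^2\xi$.

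Since $\psi(x)=\psi(c)+w\cdot(c-x)$, every $x\in K$ satisfies
$$\Big|\tilde w\cdot(c-x)-\frac{\psi(x)}{|w_j|}\Big|\le7n^2\xi\cdot2nR+2n\xi\tau<\tau .$$
As $|w_j|\le1$, the hypothesis $h(x)=\mathrm{sign}(\tilde w\cdot(c-x))$ has the required property. ∎

*Proof of Theorem 4.1.* We first use radius one. Compute $Z$ by Theorem 3.1(2) for part 1, or by Theorem 3.1(1) for part 2. Query all points of $(1-\tau)Z$. If both labels occur, output $g\equiv1$ and the hypothesis of Lemma 4.2.

Otherwise every answer equals $\sigma=f(0)$. Output $h\equiv\sigma$ and the selector of Theorem 3.1. The normalized function $\psi'=\sigma\psi+\tau$ depends only on the target. It is nonnegative on $Z$, because $|\psi(z)-\psi((1-\tau)z)|\le\tau$. Every misclassified test point has $\sigma\psi\le-2\tau$, that is, $\psi'\le-\tau$. Theorem 3.1 gives both PQ guarantees.

This proves part 2. It also proves part 1 when $R\le\max\{4,\log n\}$, since then $\log(R\log n)=O(\log\log n)$.

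For larger $R$, first replace $R$ by $\min\{R,20/\epsilon\}$. Let $\ell$ be the least positive integer with $(2/R)^\ell\le\epsilon/10$, so that $\ell=O(1+L)$. Let $\Phi$ consist of all monomials of degree at most $\ell$, and query $\pm Rx/2$ for every $x\in S$. If both labels occur, use Lemma 4.2.

Otherwise, replacing $\psi$ by $-\psi$ if necessary, we have $\theta\ge0$ and $|w\cdot x|\le2\theta/R$ on $S$. Then $(w\cdot x/(\theta+\tau))^\ell$ is a certificate for $\{\psi\le-\tau\}$. Output the common label and the selector of Lemma 3.2. ∎

### 4.2 Classifiers of Low Intrinsic Dimension

A measurable function $f:\mathbb R^n\to\{\pm1\}$ has *intrinsic dimension at most $k$* if $f(x)=f(P_Wx)$ for some $k$-dimensional subspace $W$. The test distribution has *margin $\gamma\in(0,1)$* if, for almost every test point, $f$ is constant on the ball of radius $\gamma$ around it.

**Theorem 4.3.** Let $K$ be the Euclidean ball. Given $k$ and $\gamma$, classifiers of intrinsic dimension at most $k$ with test margin $\gamma$ are PQ learnable for every training distribution, with queries of radius $1$, in time $n^{O(k^2\log(n/\gamma\epsilon))}$.

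*Proof.* Let $\sigma=\gamma^2\epsilon/(Cn^3)$ and $\eta=\sigma^2/100$. For $\zeta\sim\mathcal N(0,I_n)$, define
$$F(x)=\mathbb E\big[f\big((1-\tfrac\gamma2)x+\sigma\zeta\big)\big],\qquad\text{so that}\qquad\nabla F(x)=\frac{1-\gamma/2}\sigma\,\mathbb E\big[f\big((1-\tfrac\gamma2)x+\sigma\zeta\big)\,\zeta\big].$$
Differentiating the Gaussian density shows that $|\nabla F|\le1/\sigma$ and that $\nabla F$ is $2/\sigma^2$-Lipschitz. Both $F$ and $\nabla F$ depend only on $P_Wx$, and $\nabla F(x)\in W$. By the margin assumption, $f(x)F(x)\ge0.9$ at test points.

**The algorithm.** Run Theorem 3.1(1) with $\kappa=8$, $\tau=\eta/2$ and accuracy $\epsilon'=\epsilon(\eta/12)^{2k}$. This gives a set $Z$ of size $n^{O(k\log(n/\gamma\epsilon))}$ and, once the test data arrives, the selector $g$.

Let $G$ consist of the convex combinations of $2k+1$ points of $Z$ whose coefficients are multiples of $1/\lceil(2k+1)/\eta\rceil$. Then $|G|\le n^{O(k^2\log(n/\gamma\epsilon))}$. By Carathéodory's theorem and rounding, every subspace $V$ of dimension at most $2k$ satisfies
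$$\text{for each }x\in\mathrm{conv}(Z)\text{ there is }z\in G\text{ with }|P_V(x-z)|\le\eta.\tag{3}$$

At each $z\in G$, use queries to estimate $F(z)$ within $0.1$ and $\nabla F(z)$ within $\xi=0.01/\sqrt{|G|}$. A total of $\mathrm{poly}(|G|,n,1/\sigma)$ Gaussian draws makes all estimates accurate with probability $0.99$.

A query can leave $K$ only if $|\zeta|>\gamma/(2\sigma)$, in which case we abort before making it. For one draw, this has probability at most $2^{n/2}\exp(-\gamma^2/(16\sigma^2))$. For large $C$, the probability of ever aborting is below $0.01$.

Let $U$ be a $k$-dimensional subspace that minimizes the sum of squared distances to the estimated gradients. For an input $x$, let $z(x)\in G$ minimize $|P_U(x-z)|$. The hypothesis $h(x)$ is the sign of the estimate of $F(z(x))$.

**On the hull, $F$ is almost determined by $P_U$.** The estimated gradients have total squared distance at most $|G|\xi^2$ from $W$, and hence also from $U$. Thus $\nabla F(z)$ is within $0.02$ of $U$ for every $z\in G$.

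By (3) with $V=W$, the gradient is within $0.02+2\eta/\sigma^2=0.04$ of $U$ throughout $\mathrm{conv}(Z)$. Integrating along a segment gives
$$|F(z)-F(z')|\le|P_U(z-z')|/\sigma+0.08\qquad\text{for }z,z'\in\mathrm{conv}(Z).\tag{4}$$

**Points near the hull are classified correctly.** Let $V=W+U$. Call $x\in K$ *near* if $P_Vx$ is within $\eta$ of $P_V\,\mathrm{conv}(Z)$.

For a near point $x$, (3) gives $z\in G$ with $|P_V(x-z)|\le2\eta$. It follows that $|P_U(z(x)-z)|\le4\eta$ and $|F(x)-F(z)|\le2\eta/\sigma$. By (4),
$$|F(z(x))-F(x)|\le0.08+6\eta/\sigma\le0.14 .$$
So $h(x)=f(x)$ at every near test point.

**Other points are rarely selected.** Take an $\eta/4$-net of the unit sphere of $V$, of size at most $(12/\eta)^{2k}$. For each $w$ in the net, the function
$$\psi_w(x)=\max_{z\in Z}w\cdot z-w\cdot x$$
is normalized and nonnegative on $Z$.

If $x\in K$ is not near, some unit vector of $V$ separates it from $Z$ by more than $\eta$. The closest net point $w$ then has $\psi_w(x)\le-\eta/2$. The selector handles all normalized functions simultaneously, so the selected test points that are not near have mass at most $(12/\eta)^{2k}\epsilon'=\epsilon$. The rejection rate is at most $\epsilon'\le\epsilon$. ∎

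## 5 Limits of Bounded Queries

In Sections 5.1 and 5.2, $K$ is the Euclidean ball.

### 5.1 Radius Below One

**Proposition 5.1.** Let $\gamma\in(0,1)$. A PQ learner for halfspaces in dimension $n$, with precision $b+\lceil2\log(1/\gamma)\rceil+4$ and query radius $1-\gamma$, yields a query-free PQ learner in dimension $n-1$ with precision $b$. The error is unchanged and the overhead is polynomial.

*Proof.* Let the target in dimension $n-1$ be the sign of $\theta-w\cdot x$. We may assume $|\theta|\le2$. Map each example $x$ to $(1-\gamma/2,\ \gamma x/2)\in K$, and consider
$$\psi(z_0,z)=\frac{10}{\gamma^2}\Big(1-\frac\gamma2-z_0\Big)+\theta-\frac2\gamma\,w\cdot z .$$
At the image of $x$, this equals $\theta-w\cdot x$. Its gradient has norm at most $12/\gamma^2$, which gives the stated precision.

On the ball of radius $1-\gamma$ we have $\psi\ge5/\gamma-2-2/\gamma>0$. So every query can be answered with $+1$. ∎

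### 5.2 A Matching Statistical Query Bound

A statistical query of tolerance $\nu$ specifies $q:K\to[-1,1]$ and receives its mean under $\mathcal D^{\rm test}$, up to an arbitrary error of at most $\nu$.

The learner of Theorem 4.1 can be implemented with such queries. It uses test data only to maximize $J$ in Lemma 3.2. Supergradients of the population version of $J$ can be estimated well enough with tolerance $1/\mathrm{poly}(N/\epsilon)$.

**Theorem 5.2.** Let $n$ be sufficiently large, $1\le R\le n^{0.01}$ and $4\le L\le n^{0.01}$. Consider a PQ learner for halfspaces with precision $b=n$ and query radius $R$ that accesses $\mathcal D^{\rm test}$ only by statistical queries. Either it uses tolerance below $n^{-L/20}$, or its total number of labeled examples, membership queries and statistical queries exceeds $n^{L/20}$.

*Proof.* Rescale the domain to have radius $2\sqrt n$. Set $m=\lfloor L\rfloor-1\ge L/2$ and $\mu=4R\sqrt{m\ln n}$. For large $n$, the definition of $L$ gives
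$$10\epsilon\,(20R\sqrt{\ln n})^m\le1\qquad\text{and}\qquad\epsilon\ge n^{-(m+2)/50}\ge n^{-m/10}.\tag{5}$$

**Matching moments.** Let $\Gamma=\mathcal N(0,1)$, with orthonormal Hermite polynomials $h_j$. The mean of $h_j$ under $\mathcal N(\mu,1)$ is $\mu^j/\sqrt{j!}$. For a polynomial $p$ of degree at most $m$, Cauchy–Schwarz and Fact A.3 give
$$\big|\mathbb E_{\mathcal N(\mu,1)}[p]\big|\le\Big(\sum_{j\le m}\frac{\mu^{2j}}{j!}\Big)^{1/2}\|p\|_{L^2(\Gamma)}\le\Big(\frac{e\mu^2}m\Big)^{m/2}3^m\|p\|_{L^1(\Gamma)}\le(20R\sqrt{\ln n})^m\|p\|_{L^1(\Gamma)} .$$
By (5) and the Hahn–Banach theorem, there is $\beta:\mathbb R\to[-1,1]$ such that $\mathbb E_\Gamma[\beta p]=10\epsilon\,\mathbb E_{\mathcal N(\mu,1)}[p]$ for all such $p$. Therefore
$$\mathcal A=(1-\beta)\Gamma+10\epsilon\,\mathcal N(\mu,1)$$
is a probability distribution whose first $m$ moments match those of $\Gamma$. Its Hermite coefficients $a_j=\mathbb E_{\mathcal A}[h_j]$ satisfy $a_j^2\le2\beta_j^2+2\mu^{2j}/j!$, where the coefficients $\beta_j$ of $\beta$ have $\sum_j\beta_j^2\le1$.

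**Hiding a direction.** For a unit vector $v$, let $Q_v$ have law $\mathcal A$ along $v$ and be an independent standard Gaussian on $v^\perp$. Its density relative to $\mathcal N(0,I_n)$ is $1+H_v$, where $H_v(x)=\sum_{j>m}a_jh_j(v\cdot x)$. With $t=v\cdot v'$,
$$|\langle H_v,H_{v'}\rangle|=\Big|\sum_{j>m}a_j^2t^j\Big|\le4(\mu^2|t|)^me^{\mu^2|t|}.$$

Let $v,v'$ be independent uniform unit vectors, and let $|q|\le1$. Applying Cauchy–Schwarz twice, and then Fact A.3,
$$\mathbb E_v\langle q,H_v\rangle^2=\langle q\otimes q,\ \mathbb E_vH_v\otimes H_v\rangle\le\big(\mathbb E\langle H_v,H_{v'}\rangle^2\big)^{1/2}\le4\mu^{2m}\big(\mathbb E\,t^{4m}\big)^{1/4}\big(\mathbb E\,e^{4\mu^2|t|}\big)^{1/4}\le8\Big(\frac{4m\mu^4}n\Big)^{m/2}.$$
In our parameter range, $4m\mu^4\le n^{0.2}$. Hence
$$\Pr_v\big[|\langle q,H_v\rangle|>n^{-m/10}/2\big]\le32\,n^{-m/5}.\tag{6}$$

Let $f_v(x)=\mathrm{sign}(\mu/2-v\cdot x)$. For each fixed $z$ with $|z|\le2R\sqrt n$, Fact A.3 gives
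$$\Pr_v[f_v(z)=-1]\le e^{-\mu^2/(32R^2)}=n^{-m/2}.\tag{7}$$

The training distribution $\mathcal D$ is $\mathcal N(0,I_n)$ conditioned on the domain. The test distribution $Q_v'$ is $Q_v$ conditioned on the domain and on the precision requirement. Each conditioning removes mass $e^{-\Omega(n)}=o(n^{-m/10})$. In particular, $Q'_v$ gives mass at least $9\epsilon$ to $\{f_v=-1\}$.

**The learner fails.** Suppose a learner violates both conclusions of the theorem. Run it with training and test distribution $\mathcal D$, with exact answers to statistical queries, and with a halfspace that is positive on the whole query ball. With probability $0.9$, its output satisfies $\Pr_{\mathcal D}[g=1,h=+1]\ge1-2\epsilon$.

Now draw $v$ independently of this run. By (6) and (7), with probability $1-o(1)$ the same transcript is valid for the instance $(f_v,\mathcal D,Q'_v)$.

Apply (6) also to the indicator of $\{g=1,h=+1\}$. Together with (5), this shows that with probability $0.9-o(1)$ overall,
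$$\Pr_{Q'_v}[g=1,h=+1]\ge1-3\epsilon .$$
The test error is then at least $6\epsilon$. So for some $v$, the learner fails with probability $0.9-o(1)$ against the oracle that returns the mean under $\mathcal D$ whenever this is within tolerance. This is a contradiction. ∎

### 5.3 The Boolean Cube

**Theorem 5.3.** Assume that one-way functions secure against polynomial-size circuits exist, and let $\epsilon(n)$ be nonincreasing. Suppose halfspaces over $\{0,1\}^n$ are distribution-free PQ learnable to error $\epsilon(n)$ in time $\mathrm{poly}(n)$ with queries in $\{0,1\}^n$. Then the same holds without queries, up to a negligible increase in failure probability.

*Proof.* The assumption gives an existentially unforgeable signature scheme [Rom90]. We make signing deterministic by drawing its randomness from a pseudorandom function. The new learner generates a key pair and writes the verifier for $n$-bit messages as a circuit of NAND gates.

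For bits $a,a',c$, we have $c=\mathrm{NAND}(a,a')$ if and only if $a+a'+2c-t=2$ for some bit $t$. Let $z$ list a message $x$, a signature, the gate values and the auxiliary bits $t$. Then $z$ describes an accepting computation exactly when certain affine functions $E_1(z),\dots,E_d(z)$ all vanish, one for each gate and one for the output.

Each $E_i$ takes integer values in $[-3,3]$. So $E(z)=\sum_i10^iE_i(z)$ vanishes exactly when all of them do.

Let the target be $f=\mathrm{sign}(\psi)$, and take $M>\max_x|\psi(x)|$. Define the halfspace
$$f'(z)=\mathrm{sign}\big(M\,E(z)+\psi(x)\big).$$
Let $\mathrm{Enc}(x)$ be the string obtained by signing $x$ and running the verifier. Then $f'(\mathrm{Enc}(x))=f(x)$.

Run the given learner on the encoded examples, and answer a query $z$ as follows.

- If $E(z)\ne0$, return $\mathrm{sign}(E(z))$.
- If $E(z)=0$ and the message in $z$ is a training example already supplied, return its label.
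- Otherwise, abort.

Every answer equals $f'(z)$. Queries precede the test examples, so an abort exhibits a signature on a message that has never been signed. A non-negligible abort probability would therefore give a polynomial-size forger, after fixing the labeled training sample by averaging.

Composing the learner's hypothesis and selector with $\mathrm{Enc}$ gives the required output. ∎

## Discussion

For halfspace instances of polynomial precision on the Euclidean ball, queries become useful exactly when their radius reaches that of the domain. At that radius, certifying individual predictions takes exponentially many labels. PQ learning is much cheaper, because it can use unlabeled test data to decide where to abstain.

Several questions remain open. Our matching lower bound is for statistical query access, and we do not know a cryptographic version. We also do not know whether the dependence on $b$ can be removed, as it can for unrestricted queries. Finally, the solid cube $[-1,1]^n$ is not round, and the argument of Theorem 5.3 fails for fractional queries. The complexity of PQ learning halfspaces with queries in that domain is unresolved.

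## Appendix A: Standard Facts

**Fact A.1 (Uniform convergence).** For a set family of VC dimension $d\ge1$, a sample of size $O(d/\alpha^2)$ estimates the mass of every set to within $\alpha$, with probability $0.999$. Intersections of a constant number of sets from families of VC dimension at most $d$ form a family of VC dimension $O(d)$.

**Fact A.2 (Chebyshev polynomials).** For $\kappa\ge8$ and $\ell\ge1$, there is a polynomial $p$ of degree $\ell$ such that $p\ge1$ on $(-\infty,0]$, $|p|\le1$ on $[0,\kappa]$, and $|p|\le2(1+\sqrt{2/\kappa})^{-\ell}$ on $[1/2,\kappa]$.

*Proof.* Let $u(t)=(\kappa+\frac12-2t)/(\kappa-\frac12)$. This map is decreasing, sends $[1/2,\kappa]$ onto $[-1,1]$, and has $u(0)\ge1+1/\kappa$. Take $p(t)=T_\ell(u(t))/T_\ell(u(0))$, where $T_\ell$ is the Chebyshev polynomial. The claims follow because $|T_\ell|\le1$ on $[-1,1]$, $T_\ell$ is increasing on $[1,\infty)$, and $T_\ell(1+a)\ge\frac12(1+\sqrt{2a})^\ell$ for $a\ge0$. ∎

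**Fact A.3 (Gaussian and spherical estimates).** By Gaussian hypercontractivity, every polynomial $p$ of degree at most $m$ satisfies $\|p\|_{L^2(\Gamma)}\le3^m\|p\|_{L^1(\Gamma)}$. If $t$ is a coordinate of a uniform unit vector in $\mathbb R^n$, then for real $\lambda$, $a\ge0$ and integers $j\ge1$,
$$\mathbb E\,e^{\lambda t}\le e^{\lambda^2/(2n)},\qquad\Pr[t\ge a]\le e^{-na^2/2},\qquad\mathbb E\,t^{2j}\le(2j/n)^j .$$
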